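# The Worst-Case Size of Reduced Scenario Sets

Claude

*Autonomous unpublished manuscript*

## A Characterization up to Constants for Every Probability Metric with ζ-Structure

**Abstract.** Given a finite scenario set and a probability metric with ζ-structure, such as the minimal information distance of a stochastic program, we ask how many scenarios must be kept so that every distribution can be reduced with error at most ε. Let $V(\varepsilon)$ be the largest cardinality of a set on which any two disjointly supported distributions are more than ε apart. We prove that $O(V(\varepsilon)\ln(2/\delta))$ scenarios suffice for error $(1+\delta)\varepsilon$, while more than $\delta V(\varepsilon)$ are needed for error $(1-\delta)\varepsilon$. The constants are absolute, and no convexity, smoothness or dimension bound is assumed. For a given distribution, a randomized algorithm comes arbitrarily close to the least concave majorant of the optimal $k$-scenario error, using $O(k)$ scenarios at fixed relative precision. It solves polynomially many convex feasibility problems involving the metric. It also follows that, in the worst case, no summary of a distribution by $n$ continuous parameters or $n$ bits beats $O(n)$ scenarios by more than a constant factor.

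**Key words.** Stochastic programming – scenario reduction – probability metrics – approximate Carathéodory theorem – shattering dimension

## 1. Introduction

Consider a stochastic program

$$\min_{x\in X}\ \mathbb E_Pf(\omega,x)=\sum_{i=1}^N p_if(\omega_i,x) \tag{1}$$

with a finite scenario set $\Omega=\{\omega_1,\dots,\omega_N\}$ and a real-valued integrand $f$. We identify $\omega_i$ with $i$, and measures on Ω with vectors in $\mathbb R^N$. Scenario reduction replaces $P$ by a probability measure $Q$ carried by few of its scenarios. The resulting error is measured by a *(semi-)metric with ζ-structure*,

$$\|P-Q\|:=\sup_{g\in\mathcal F}|\mathbb E_Pg-\mathbb E_Qg|, \tag{2}$$

where $\mathcal F$ is a nonempty class of functions on Ω. Our only standing assumption is that (2) is finite. It then defines a seminorm on the vectors with coordinate sum zero. The choice $\mathcal F=\{f(\cdot,x):x\in X\}$ gives the *minimal information (m.i.) distance* of (1).

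The optimal reduction error for $P$ is

$$e_k(P):=\min\{\|P-Q\|:\ Q\in\mathcal P(\Omega),\ \operatorname{supp}Q\subset\operatorname{supp}P,\ \#\operatorname{supp}Q\le k\}.$$

Its worst case, and the number of scenarios needed for accuracy ε, are

$$E_k:=\sup_{P\in\mathcal P(\Omega)}e_k(P),\qquad K(\varepsilon):=\min\{k\ge1:E_k\le\varepsilon\}.$$

Dupačová, Gröwe-Kuska and Römisch [9] start from the stability of convex programs (1) with respect to the m.i. distance. They bound this distance by a Kantorovich functional, for which the optimal new weights are explicit, and select scenarios by forward and backward heuristics. For transportation distances, worst-case bounds and approximation guarantees are now available [15,23]. These distances may, however, greatly overestimate the m.i. distance. This has motivated reduction with respect to discrepancies [12] and problem-based methods [4,13]. A basic question remains: which property of the model determines how far its distributions can be reduced?

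Call $T\subset\Omega$ *ε-independent* if any two probability measures carried by disjoint subsets of $T$ have distance greater than ε. Let $V(\varepsilon)$ be the largest cardinality of such a set. Our main result is that, for all $\varepsilon\ge0$ and $\delta\in(0,1)$,

$$K((1-\delta)\varepsilon)>\delta\,V(\varepsilon),\qquad K((1+\delta)\varepsilon)\le256\ln\Big(\frac{128}{\delta}\Big)V(\varepsilon). \tag{3}$$

Thus independent sets are the only obstruction to scenario reduction, at every accuracy and for every metric (2).

Geometrically, $K(\varepsilon)$ is an approximate Carathéodory number. The classical upper bounds use sampling [21] or the matching of generalized moments [20], and either can be far from optimal for a given model. Discrepancy theory gives bounds by repeated halving [6,14,16], in particular for arbitrary normed spaces in the work of Reis and Rothvoss [22]. There the errors of all halving steps add up. The underlying vector balancing constants are characterized in [8] up to a logarithmic factor. For entire unit balls, a qualitative equivalence between convexification of averages and the absence of uniform copies of $\ell_1^n$ appears in [2].

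The number $V(\varepsilon)$ is a shattering dimension of the absolutely convex hull of $\mathcal F$ (cf. [18]). Such dimensions are known to give lower bounds (e.g. [1]), and the first inequality in (3) is elementary. The contribution is the second inequality, which to our knowledge is new. It contains no logarithm of $N$ or $1/\varepsilon$, needs no regularity of $V(\cdot)$, and loses only a factor $1+\delta$ in accuracy.

Section 2 introduces a weighted form of independence and proves the lower bound. Section 3 proves the upper bound by a forward selection followed by a backward reduction. Section 4 treats a given $P$ and describes an algorithm that does not need to know $V$. Section 5 draws three conclusions about worst-case errors: scenario subsets compete with all continuous or binary summaries of $P$, equal weights retain every polynomial rate slower than $1/k$, and several models can share one small reduced set.

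Throughout, the integrand is fixed, as in two-stage models. Changes of the filtration caused by deleting scenarios from a multistage tree are not considered. The letter $C$ denotes absolute constants, which we have not tried to optimize.

## 2. Probability metrics and independent scenarios

We first recall why lower bounds for the m.i. distance are lower bounds for the optimization problem itself.

**Proposition 1.** *(optimal values)* Let $X$ be a nonempty compact convex subset of a Euclidean space, and let each $f(\omega,\cdot)$ be convex and lower semicontinuous on $X$. Put $v(P,c):=\min_{x\in X}\{\langle c,x\rangle+\mathbb E_Pf(\omega,x)\}$. Then the m.i. distance of $P$ and $Q$ equals $\sup_c|v(P,c)-v(Q,c)|$.

*Proof.* Let $\varphi_P$ equal $\mathbb E_Pf(\omega,\cdot)$ on $X$ and $+\infty$ elsewhere. Then $v(P,c)=-\varphi_P^*(-c)$. By biconjugation, $\varphi_P\le\varphi_Q+a$ is equivalent to $\varphi_Q^*\le\varphi_P^*+a$. The same holds with $P$ and $Q$ interchanged. □

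It is useful to let the tolerance depend on the scenario. Given $w\in\mathbb R^N_+$, we call $T\subset\Omega$ *$w$-independent* if

$$\|t\|>\max\{\langle w,t^+\rangle,\langle w,t^-\rangle\}\quad\text{for all }t\ne0\text{ with }\operatorname{supp}t\subset T,\ \sum_it_i=0. \tag{4}$$

Here $t^\pm$ are the positive and negative parts of $t$. Let $V(w)\ge1$ be the largest cardinality of a $w$-independent set. For $w\equiv\varepsilon$ this is $V(\varepsilon)$. Independence is preserved on passing to a subset of $T$ and on decreasing $w$ on $T$.

*Example 1. (exact and Euclidean reduction)* For the m.i. distance, $V(0)-1$ is the affine dimension of the set of functions $f(\omega_i,\cdot)$. Hence (3) contains Carathéodory's theorem up to a constant.

Now let $f(\omega,x)=\langle\omega,x\rangle$, with Ω and $X$ in a Euclidean unit ball. Pair up $2h$ scenarios and split each pair at random. The uniform measures on the two halves have mean square distance at most $4/h$. Thus $V(\varepsilon)\le8\varepsilon^{-2}+1$, and (3) gives the sampling rate.

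*Example 2. (Kantorovich bounds)* Suppose, as in [9], that $|g(\omega_i)-g(\omega_j)|\le c(\omega_i,\omega_j)$ for all $g\in\mathcal F$. Given a set $I$ of $n$ kept scenarios, put $w_i:=2\min_{j\in I}c(\omega_i,\omega_j)$. Among any $n+1$ scenarios there are two, say $i$ and $l$, with a common nearest element of $I$. They satisfy $\|\delta_{\omega_i}-\delta_{\omega_l}\|\le\max\{w_i,w_l\}$, so $V(w)\le n$. Moreover, $\langle w,P\rangle$ is twice the value of the optimal redistribution formula in [9, Theorem 2].

**Theorem 1.** *(lower bound)* Let $T$ be $w$-independent with $\#T=h>k$. Let $P\in\mathcal P(\Omega)$ have support $T$, with $w_ip_i$ constant on $T$. Then every signed measure $Q$ of total mass one that is carried by at most $k$ points of $T$ satisfies

$$\|P-Q\|>\Big(1-\frac kh\Big)\langle w,P\rangle .$$

In particular, the first inequality in (3) holds.

*Proof.* The vector $t=P-Q$ agrees with $P$ at $h-k$ or more points of $T$. Hence $t\neq0$ and $\langle w,t^+\rangle\ge(1-k/h)\langle w,P\rangle$, and (4) applies. Taking $w\equiv\varepsilon$, $h=V(\varepsilon)$ and $P$ uniform on $T$, we get $E_k>(1-\delta)\varepsilon$ whenever $k\le\delta h$. □

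## 3. Scenario reduction

We fix $w\in\mathbb R^N_+$. In [9] the mass of a deleted scenario moves to a single kept scenario. We let mixtures move to mixtures.

For $R,S\subset\Omega$, an *exchange from $R$ to $S$* is a pair of probability measures, $r$ on $R$ and $q$ on $S$, such that

$$\|r-q\|\le\langle w,r\rangle\qquad\text{and}\qquad\langle w,q\rangle\le\langle w,r\rangle. \tag{5}$$

Finding an exchange is a convex feasibility problem. If none exists, in particular if $R$ or $S$ is empty, we call the pair $(R,S)$ *blocked*. The two sets of a blocked pair are disjoint, and the pair remains blocked when they are replaced by subsets.

**Lemma 1.** *(redistribution)* Let $\mu\ge0$ and $S\subset\Omega$. By solving at most $N+1$ problems (5), one finds measures $0\le\rho\le\mu$ and $\nu\ge0$ such that ν is carried by $S$, $\rho+\nu$ has the same mass as μ, the pair $(\operatorname{supp}\rho,S)$ is blocked, and

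$$\|\mu-\rho-\nu\|\le\langle w,\mu-\rho\rangle,\qquad\langle w,\nu\rangle\le\langle w,\mu-\rho\rangle. \tag{6}$$

*Proof.* Start with $\rho=\mu$ and $\nu=0$. While there is an exchange $(r,q)$ from $\operatorname{supp}\rho$ to $S$, take the largest τ with $\tau r\le\rho$ and replace $(\rho,\nu)$ by $(\rho-\tau r,\nu+\tau q)$. Each step removes an atom of ρ. Multiplying (5) by τ and summing over the steps gives (6). □

We call $(\rho,\nu)$ a *redistribution of μ to $S$*. The next two lemmas show that, for a random set $S$ of size $O(V(w))$, redistribution removes a fixed share of the scenarios. The first uses the counting method of Elton [10]. It rests on Sauer's lemma [24]: a family of more than $\sum_{i\le d}\binom hi$ subsets of an $h$-element set *shatters* some set $I$ with $\#I>d$, i.e., its traces on $I$ include all subsets of $I$. We also use the estimate $\sum_{i\le\alpha h}\binom hi\le2^{H(\alpha)h}$ for $\alpha\le1/2$, where $H$ is the binary entropy.

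Let $z_1,\dots,z_h$ be scenarios, not necessarily distinct, and write $z(A):=\{z_i:i\in A\}$. We call $A\subset\{1,\dots,h\}$ *nearly blocked* if $(z(A^c\setminus B),z(A\setminus B))$ is blocked for some index set $B$ with $\#B\le h/16$.

**Lemma 2.** *(counting)* If $h\ge16V(w)$, then at most $2^{3h/4}$ sets are nearly blocked.

*Proof.* Fix $B$. Let $\mathcal A_B$ consist of all $A'\subset B^c$ for which $(z(B^c\setminus A'),z(A'))$ is blocked. Suppose that $\mathcal A_B$ shatters $I$. Then every ordered bipartition of $I$ gives a blocked pair. In particular, the $z_i$, $i\in I$, are distinct.

We claim that $z(I)$ is $w$-independent. Otherwise some $t$ carried by $z(I)$ violates (4). After a change of sign and a rescaling, $t^+$ and $t^-$ are probability measures with $\langle w,t^-\rangle\le\langle w,t^+\rangle$. Then $(t^+,t^-)$ is an exchange between disjoint parts of $z(I)$, a contradiction.

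Hence $\#I\le V(w)\le h/16$, and Sauer's lemma gives $\#\mathcal A_B\le2^{H(1/16)h}$. There are at most $2^{H(1/16)h}$ choices of $B$ and at most $2^{h/16}$ choices of $A\cap B$. Finally, $2H(1/16)+1/16<3/4$. □

**Lemma 3.** *(sampling)* Let $n\ge V(w)$ be an integer, and let $S$ be the set of values of $16n$ independent samples from $\pi\in\mathcal P(\Omega)$. With probability at least $15/16$, every $R$ for which $(R,S)$ is blocked satisfies $\pi(R)<15/16$.

*Proof.* We use double sampling, as in [11]. Put $m=16n$, draw $z_1,\dots,z_{2m}$ independently from π, and let $S=z(A)$ with $A=\{1,\dots,m\}$.

Suppose that the assertion fails for $S$, and fix a witness $R$ depending only on $S$. The conditional expectation of the number of indices $i>m$ with $z_i\notin R$ is at most $m/16$. With conditional probability at least $1/2$ there are at most $2m/16$ such indices, and then $A$ is nearly blocked.

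By exchangeability, all index sets of cardinality $m$ have the same probability of being nearly blocked. By Lemma 2, the failure probability is therefore at most

$$2\cdot2^{3m/2}\Big/\binom{2m}m\le4\sqrt m\,2^{-m/2}\le\frac1{16},$$

since $\binom{2m}m\ge4^m/(2\sqrt m)$ and $m\ge16$. □

Let $m\in\mathbb N$ and $\gamma\in(0,1/16]$ be parameters. Let $\mu\ge0$ and $\pi\in\mathcal P(\Omega)$ have the same support. A *selection for $(\mu,\pi)$* is a redistribution $(\rho,\nu)$ of μ to some $S\subset\operatorname{supp}\mu$ such that

$$\#S\le m\qquad\text{and}\qquad\pi(\operatorname{supp}\rho)\le1-\gamma. \tag{7}$$

By Lemmas 1 and 3, selections always exist for $m=16V(w)$ and $\gamma=1/16$.

The measure π only serves to record progress, and the following algorithm chooses it in two different ways. Its first phase resembles the successive sampling method for the $k$-median problem [19]. That phase incurs the right error, but keeps up to $m$ scenarios in each of many rounds. The second phase merges the late rounds, starting with the last one, so that the additional errors form a geometric series.

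**Algorithm 1.** *(forward selection and backward reduction)* The input consists of $P$, a strictly positive $w$, and $m,\gamma,\delta$. Put $j_0:=\lceil\gamma^{-1}\ln(1/(\gamma\delta))\rceil$.

*Forward phase.* Set $\rho_0:=P$. While $\rho_j\ne0$, let $\pi_j$ be proportional to $(w_ip_i)$ on $\operatorname{supp}\rho_j$ and zero elsewhere, and let $(\rho_{j+1},\nu_j)$ be a selection for $(\rho_j,\pi_j)$. Let $\ell$ be the first index with $\rho_\ell=0$.

*Backward phase.* Set $\lambda:=0$. For $j=\ell-1,\ell-2,\dots,j_0$, compute a selection $(\rho,\nu)$ for $\lambda+\nu_j$ and the uniform distribution on its support, and replace λ by $\rho+\nu$. This phase is empty if $\ell\le j_0$.

*Output.* $Q:=\lambda+\sum_{j<\min\{j_0,\ell\}}\nu_j$.

**Lemma 4.** *(size and error)* Algorithm 1 calls for at most $2N$ selections. If all of them are found, then $Q$ is a probability measure carried by $\operatorname{supp}P$, and

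$$\#\operatorname{supp}Q\le\frac m\gamma\ln\frac8{\gamma\delta},\qquad\|P-Q\|\le(1+\delta)\langle w,P\rangle .$$

*Proof.* By (7), every forward round shrinks the support of $\rho_j$. Hence $\ell\le N$. All steps preserve total mass and stay within $\operatorname{supp}P$.

Put $W:=\langle w,P\rangle$. From $\rho_j\le P$ and (7) we obtain

$$\langle w,\rho_j\rangle\le\sum_{i\in\operatorname{supp}\rho_j}w_ip_i\le(1-\gamma)^jW.$$

The right-hand sides of (6) telescope over the forward rounds, so

$$\Big\|P-\sum_{j<\ell}\nu_j\Big\|\le W,\qquad\sum_{l\ge j}\langle w,\nu_l\rangle\le(1-\gamma)^jW. \tag{8}$$

By the second inequality in (6), replacing μ by $\rho+\nu$ never increases $\langle w,\cdot\rangle$. Hence the measure treated in backward step $j$ satisfies $\langle w,\lambda+\nu_j\rangle\le(1-\gamma)^jW$. By the first inequality in (6), this also bounds the error of that step. Together with (8) this gives

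$$\|P-Q\|\le W+\sum_{j\ge j_0}(1-\gamma)^jW\le W+\frac{e^{-\gamma j_0}}\gamma W\le(1+\delta)W.$$

It remains to count atoms. We claim that λ never has more than $M:=2m/\gamma$ of them. If this holds before a step, then $\lambda+\nu_j$ has at most $M+m$ atoms. By (7) for the uniform distribution, the number of atoms after the step is at most

$$(1-\gamma)(M+m)+m\le M-\gamma M+2m=M.$$

Thus $Q$ has at most $mj_0+M\le(m/\gamma)\big(\ln(1/(\gamma\delta))+\gamma+2\big)$ atoms, and $\gamma+2\le\ln8$. □

**Theorem 2.** *(number of scenarios)* Let $w\in\mathbb R_+^N$, $\delta\in(0,1)$ and $P\in\mathcal P(\Omega)$. There is a probability measure $Q$, carried by at most $256\ln(128/\delta)V(w)$ scenarios of $P$, such that

$$\|P-Q\|\le(1+\delta)\sum_{i=1}^Np_iw_i .$$

In particular, both inequalities in (3) hold.

*Proof.* For $\eta>0$ put $w_i':=w_i+\eta$. Then $V(w')\le V(w)$, so Algorithm 1 can be run with $w'$, $m=16V(w)$ and $\gamma=1/16$. For $k=\lfloor256\ln(128/\delta)V(w)\rfloor$, Lemma 4 gives $e_k(P)\le(1+\delta)(\langle w,P\rangle+\eta)$. Let $\eta\to0$. The case $w\equiv\varepsilon$ and Theorem 1 give (3). □

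## 4. Reduction of a given distribution

Theorem 2 suggests choosing the best $w$ for the distribution at hand. We define

$$\Theta_n(P):=\inf\{\langle w,P\rangle:\ w\in\mathbb R^N_+,\ V(w)\le n\}.$$

By Example 2, $\Theta_n(P)$ is at most twice the optimal $n$-scenario value of the reduction problem in [9], simultaneously for all admissible cost functions $c$. Also, $\Theta_n(P)\le\Delta:=\max_{i,j}\|\delta_{\omega_i}-\delta_{\omega_j}\|$, since $V(\Delta)=1$. The set $\{w:V(w)\le n\}$ is closed, because normalized vectors violating (4) have convergent subsequences. So the infimum is attained if all $p_i$ are positive.

Let $\bar e_k$ be the least concave majorant of $e_k$ on $\mathcal P(\Omega)$, so that $e_k\le\bar e_k\le E_k$. The next result identifies it with Θ, up to a factor $1+\delta$ and a rescaling of the cardinality.

**Theorem 3.** *(bounds)* Let $\delta\in(0,1)$ and let all $p_i$ be positive. Then

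$$\bar e_k(P)\le(1+\delta)\Theta_n(P)\quad\text{if }k\ge256\,n\ln(128/\delta),$$

$$\Theta_n(P)\le(1+\delta)\bar e_k(P)\quad\text{if }n\ge k(1+1/\delta).$$

*Proof.* As an infimum of linear functions, $\Theta_n$ is concave. Theorem 2 gives $e_k\le(1+\delta)\Theta_n$ on all of $\mathcal P(\Omega)$, and the first assertion follows.

Since $P$ lies in the relative interior of $\mathcal P(\Omega)$, the concave function $\bar e_k$ has a supporting affine function at $P$. Thus there is $u\in\mathbb R^N$ with $\bar e_k\le\langle u,\cdot\rangle$ on $\mathcal P(\Omega)$ and equality at $P$. Evaluation at the Dirac measures shows that $u\ge0$.

For $\eta>0$ put $w_i:=(1+\delta)(u_i+\eta)$. Let $T$ be $w$-independent with $\#T=h>k$, and let $P'$ be proportional to $(1/w_i)$ on $T$ and zero elsewhere. By Theorem 1,

$$\Big(1-\frac kh\Big)\langle w,P'\rangle<e_k(P')\le\langle u,P'\rangle\le\frac{\langle w,P'\rangle}{1+\delta}.$$

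Hence $h<k(1+1/\delta)$. Therefore $V(w)\le n$ and $\Theta_n(P)\le(1+\delta)(\bar e_k(P)+\eta)$. Let $\eta\to0$. □

Neither $V$ nor an optimal $w$ has to be computed. Repeated failure of a selection indicates that the current tolerances are too small on most of the sampled distribution. They can then be raised, in the spirit of Clarkson's reweighting method [7].

**Algorithm 2.** *(adaptive tolerances)* The input consists of $P$ with all $p_i>0$, $n\in\mathbb N$, $\delta\in(0,1)$, $\eta>0$ and Δ. Put

$$\beta:=\frac1{\lceil5/\delta\rceil},\qquad m:=\frac{32n}\beta,\qquad\gamma:=\frac\beta{16},\qquad L:=\Big\lceil\frac{2N}\beta\ln\Big(N+\frac{4N\Delta}\eta\Big)\Big\rceil,$$

and $b:=\lceil\log_2(4N(L+1))\rceil$. Start with $a_i:=\eta/(2N)$ for all $i$, and perform at most $L+1$ passes as follows.

1. Run Algorithm 1 with $w_i:=(1+\beta)a_i/p_i$ and with β in place of δ. To find a selection for $(\mu,\pi)$, make up to $b$ independent trials. Each trial draws $m$ independent samples from π, redistributes μ to them and tests (7).
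2. If all selections are found, return $Q$.
3. If all $b$ trials fail for some $(\mu,\pi)$, end the pass and replace $a$ by $a+\theta\pi$, where $\theta:=\beta\min\{a_i/\pi_i:\pi_i>0\}$.

**Theorem 4.** *(performance)* Algorithm 2 solves a number of problems (5) that is polynomial in $N$, $1/\delta$ and $\ln(2+\Delta/\eta)$. With probability at least $1/2$ it returns a probability measure $Q$ with

$$\#\operatorname{supp}Q\le Cn\delta^{-2}\ln(2/\delta),\qquad\|P-Q\|\le(1+\delta)\Theta_n(P)+\eta .$$

In particular, the choice $n=\lceil k(1+1/\delta)\rceil$ gives $O(k\delta^{-3}\ln(2/\delta))$ scenarios and error at most $(1+\delta)^2\bar e_k(P)+\eta$.

*Proof.* At most $2N(N+1)(L+1)b$ problems (5) are solved. The bound on the support follows from Lemma 4.

Fix $w^*$ with $V(w^*)\le n$ and $\langle w^*,P\rangle=\Theta:=\Theta_n(P)$. For the current $w$ let $G:=\{i:w_i^*\le w_i\}$. We call a request for a selection *safe* if $\pi(G)\ge\beta$.

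Consider one trial for a safe request. The number of samples in $G$ is binomial with mean at least $32n$. By Chebyshev's inequality it is at least $16n$ with probability at least $7/8$. In that case the first $16n$ of them are independent samples from $\pi(\cdot\mid G)$. Every $w$-independent subset of $G$ is $w^*$-independent, so Lemma 3 applies with $G$ in place of Ω.

Hence, with probability at least $\frac78\cdot\frac{15}{16}>\frac12$, every $R$ for which $(R,S)$ is blocked has $\pi(R\cap G)<\frac{15}{16}\pi(G)$. Then $\pi(R)\le1-\gamma$, and the trial succeeds. A safe request thus fails with conditional probability at most $2^{-b}$. There are at most $2N(L+1)$ requests, so with probability at least $1/2$ no safe request fails. We assume this from now on.

Consider an update in step 3, and put $\Phi:=\sum_i\min\{a_i,w_i^*p_i\}$. The failed request had $\pi(G)<\beta$. For $i\notin G$, the new value of $a_i$ is at most $(1+\beta)a_i=w_ip_i<w_i^*p_i$. Hence Φ increases by at least $(1-\beta)\theta$, while $\sum_ia_i$ increases by θ. Since $0\le\Phi\le\Theta$, we have at all times

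$$\sum_ia_i\le\frac\eta2+\frac\Theta{1-\beta}\le\frac\eta2+2\Delta. \tag{9}$$

Each update multiplies some $a_i$ by $1+\beta$. By (9) and $\ln(1+\beta)\ge\beta/2$, there are at most $L$ updates. So some pass returns a measure $Q$. Lemma 4 and (9) give

$$\|P-Q\|\le(1+\beta)^2\Big(\frac\eta2+\frac\Theta{1-\beta}\Big)\le\eta+(1+5\beta)\Theta,$$

because $\beta\le1/5$. Finally, $5\beta\le\delta$, and the last assertion follows from Theorem 3. □

*Remark 1. (scope)* Problem (5) is a linear program if $\mathcal F$ is finite, and also for the Fortet-Mourier metrics. For a general m.i. distance its cost depends on that of evaluating (2), which may be hard. The guarantee refers to $\bar e_k(P)$. We make no such claim for $e_k(P)$, which may vanish because of a coincidence in the probabilities.

## 5. Consequences of the characterization

The criterion (3) turns any argument that excludes large independent sets into a reduction theorem. We give three instances.

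First, one could describe $P$ by moments, expansion coefficients or a data structure instead of by scenarios. A map σ defined on $\mathcal P(\Omega)$ is a *summary with accuracy ε* if the value $\sigma(P)$ alone allows one to estimate every $\mathbb E_Pg$, $g\in\mathcal F$, within ε, for all $P$. The estimation rule is arbitrary. In particular, $\sigma(P)=\sigma(P')$ implies $\|P-P'\|\le2\varepsilon$.

**Theorem 5.** *(comparison with other summaries)* Let $n\ge1$.

(a) If there is a continuous summary $\sigma:\mathcal P(\Omega)\to\mathbb R^n$ with accuracy ε, then $K(3\varepsilon)\le Cn$.

(b) If there is a summary $\sigma:\mathcal P(\Omega)\to\{0,1\}^n$ with accuracy ε, then $K(9\varepsilon)\le Cn$.

(c) If $\mathcal G:=\operatorname{conv}(\mathcal F\cup-\mathcal F)$ is covered by $2^n$ balls of radius ε in the supremum norm, then $K(3\varepsilon)\le Cn$.

*Proof.* By (3), it suffices to bound $V(2\varepsilon)$ in (a) and (c), and $V(8\varepsilon)$ in (b).

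(a) The topological Radon theorem [3] says that a continuous map from a simplex with $n+2$ vertices to $\mathbb R^n$ takes a common value on two disjoint faces. So any $n+2$ scenarios carry two disjointly supported distributions at distance at most $2\varepsilon$. Hence $V(2\varepsilon)\le n+1$.

(b) Take $h=\lfloor V(8\varepsilon)/2\rfloor$ disjoint pairs in an $8\varepsilon$-independent set. We may assume $h\ge1$. Each word in $\{0,1\}^h$ picks one scenario from each pair, and we give it the uniform distribution on these scenarios. A greedy choice yields at least $2^{(1-H(1/4))h}\ge2^{h/6}$ words with mutual Hamming distances at least $h/4$. By (4), their distributions are more than $2\varepsilon$ apart, so they have distinct summaries. Thus $h\le6n$.

(c) Let $T$ be $2\varepsilon$-independent with $\#T=2h$. For each $S\subset T$ with $\#S=h$, the minimax theorem provides $g_S\in\mathcal G$ with

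$$\min_Sg_S-\max_{T\setminus S}g_S>2\varepsilon.$$

If $i\in S\setminus S'$ and $l\in S'\setminus S$, then the values of $g_S-g_{S'}$ at $i$ and $l$ differ by more than $4\varepsilon$. So $g_S$ and $g_{S'}$ lie in no common ball. Hence $2^h\le\binom{2h}h\le2^n$, and $V(2\varepsilon)\le2n+1$. □

Part (c) replaces the Kolmogorov width in the classical quadrature estimate [20] by an entropy number, and it gives nonnegative weights.

*Example 3. (convexity in the scenario)* Let $\Omega\subset[0,1]^s$, and let each $f(\cdot,x)$ be convex and 1-Lipschitz on the cube. Subtracting $f(0,x)$ does not change (2). After this, $\mathcal G$ consists of differences of convex 1-Lipschitz functions vanishing at 0. These functions have metric entropy $O_s(\varepsilon^{-s/2})$ in the supremum norm [5]. Hence $K(\varepsilon)=O_s(\varepsilon^{-s/2})$, whereas the Kantorovich metric needs order $\varepsilon^{-s}$ scenarios in the worst case.

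Next we turn to prescribed weights, the second case considered in [9]. Let $U_m$ be the worst-case error of approximating $P$ by a measure $\frac1m\sum_{j=1}^m\delta_{z_j}$ with $z_j\in\operatorname{supp}P$, repetitions being allowed.

**Theorem 6.** *(equal weights)* For every $m\ge1$,

$$\max\Big\{E_m,\frac\Delta{2m}\Big\}\le U_m\le\frac{1100}m\sum_{k=1}^mE_k .$$

In particular, if $0<\alpha<1$ and $E_k\le Ak^{-\alpha}$ for all $k$, then $U_m\le1100A\,m^{-\alpha}/(1-\alpha)$.

*Proof.* Clearly $U_m\ge E_m$. Placing the masses $1/(2m)$ and $1-1/(2m)$ on two scenarios at distance Δ gives $U_m\ge\Delta/(2m)$.

For the upper bound, note that Theorem 1 with $h=2k$ implies $V(2E_k)<2k$. The case $k=1$ gives $\Delta\le2E_1$.

Reduce $P$ to a measure $Q$ with at most $m$ atoms and error at most $E_m$. We round $\mu:=mQ$ to an integer vector of the same mass. Integer coordinates will never be changed.

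Suppose that μ has $h\ge32$ fractional coordinates. Put $k:=\lfloor h/32\rfloor$ and $w\equiv2E_k$, so that $h\ge16V(w)$. By Lemma 2, some set $S$ of fractional coordinates is not nearly blocked. Let $R$ consist of the other fractional coordinates. As long as there is an exchange from the still fractional part of $R$ to that of $S$, move mass along it until another coordinate becomes an integer.

When this stops, the two remaining parts form a blocked pair. So more than $h/16$ coordinates have become integers. The mass moved is at most $\min\{\#R,\#S\}\le h/2$, and the error is at most $hE_k$.

Repeat this step while at least 32 fractional coordinates remain. Their successive numbers $h_l\le m$ satisfy $h_l\le16(h_l-h_{l+1})$. Since $E_k$ is nonincreasing in $k$, the accumulated error is at most

$$\sum_lh_lE_{\lfloor h_l/32\rfloor}\le16\sum_{i=1}^mE_{\max\{1,\lfloor i/32\rfloor\}}\le1008\sum_{k=1}^mE_k .$$

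Round the remaining coordinates up or down, preserving the total mass. This costs at most $32\Delta\le64E_1$. Dividing by $m$ and adding $E_m\le\frac1m\sum_{k\le m}E_k$ completes the proof. □

Finally, one reduced distribution often has to serve several models. The corresponding question for hereditary discrepancy of set systems is answered in [17] with a loss that is polylogarithmic in the size of the system. Here the loss depends only on the number of models.

**Theorem 7.** *(several models)* Let $\|\cdot\|_{(1)},\dots,\|\cdot\|_{(d)}$ be metrics of the form (2) on the same set Ω, each with $K(\varepsilon)\le k$. Then their maximum satisfies $K(25\varepsilon)\le Cdk\ln(2d)$.

*Proof.* Put $h:=dk\lceil C_0\ln(2d)\rceil$. For a sufficiently large absolute constant $C_0$ we have $h\ge30dk$ and $\binom hk^d\le(eh/k)^{dk}\le2^{h/4}$. By (3), it suffices to show that no set $T$ with $\#T=h$ is $24\varepsilon$-independent for the maximum.

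For $A\subset T$ let $\mathbf 1_A$ be the counting measure on $A$. For each $l$ there is a measure $q^l(A)\ge0$ of the same mass, carried by a $k$-element set $J_l(A)\subset T$, such that

$$\|\mathbf 1_A-q^l(A)\|_{(l)}\le\varepsilon h.$$

The tuple $(J_1(A),\dots,J_d(A))$ is constant on some family $\mathcal A$ of at least $2^{3h/4}$ sets. Since $H(1/5)<3/4$, this family shatters a set $I$ with $\#I>h/5$. For each $B\subset I$ fix $A(B)\in\mathcal A$ with $A(B)\cap I=B$.

Choose vectors $v_i\in\mathbb R^{dk+1}$, $i\in I$, any $dk+1$ of which are linearly independent. After scaling them by a large factor, every unit vector $y$ satisfies $|\langle v_i,y\rangle|<1/2$ for at most $dk$ indices. Let $\tau_i(y)$ be the projection of $1/2+\langle v_i,y\rangle$ onto $[0,1]$. Let $B$ contain each $i\in I$ independently with probability $\tau_i(y)$, and put

$$\mu(y):=\mathbb E\,\mathbf 1_{A(B)},\qquad\bar q^{\,l}(y):=\mathbb E\,q^l(A(B)).$$

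Since the sets $J_l$ are fixed on $\mathcal A$, the map $y\mapsto(\bar q^{\,1}(y),\dots,\bar q^{\,d}(y))$ is a continuous map from the unit sphere of $\mathbb R^{dk+1}$ to $\mathbb R^{dk}$. By the Borsuk–Ulam theorem, it takes equal values at some $y$ and $-y$.

Then $t:=\mu(y)-\mu(-y)$ has coordinate sum zero, and $\|t\|_{(l)}\le2\varepsilon h$ for all $l$. For $i\in I$ we have $t_i=2\tau_i(y)-1$. Thus $|t_i|=1$ for at least $\#I-dk\ge h/6$ indices, and $t^+$ has mass at least $h/12$. Hence $t$ violates (4) for $w\equiv24\varepsilon$. □
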